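# THE PROBABILITY THAT A STOCHASTIC INVERSE EIGENVALUE PROBLEM WITH RANDOM COMPLEX SPECTRUM IS SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic inverse eigenvalue problem of odd order $n$ whose prescribed spectrum consists of $1$ and $(n-1)/2$ independent conjugate pairs, uniformly distributed in the disc $|z|\le r$. For $r=1$, we prove that a solution exists with probability $\exp(-n^{1/3+o(1)})$. For $r\le 1-n^{-1/30}$, we find the probability up to a factor $1+o(1)$. In this range, a list conditioned to have nonnegative power sums is solvable with probability tending to one. The lower bounds rest on a deterministic sufficient condition, with an explicit construction that appends no zeros to the spectrum. The results persist when all entries above the superdiagonal are prescribed to be zero.

**Key words.** inverse eigenvalue problem, stochastic matrix, random spectrum, power sums, companion matrix

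**AMS subject classifications.** 15A18, 15A29, 15B51, 60F10, 65F18

## 1. Introduction

A real square matrix is nonnegative if it has no negative entry. It is stochastic if, in addition, every row sums to one. Stochastic matrices describe finite Markov chains, and their nonreal eigenvalues describe damped oscillations. The stochastic inverse eigenvalue problem (StIEP) asks for an $n$-by-$n$ stochastic matrix whose spectrum is a given self-conjugate list $\{\lambda_1=1,\lambda_2,\dots,\lambda_n\}$; see [5]. We call the list *solvable* if such a matrix exists.

In [17], Zhao, Jin, and Bai treated the StIEP by optimization over matrix manifolds. Their method accepts any self-conjugate list in the closed unit disc that contains $1$, and it presupposes solvability. Their test lists are accordingly taken from random stochastic matrices. When independent uniform $[0,1]$ entries are divided by their row sums, the eigenvalues other than $1$ are asymptotically uniform on the disc of radius $(3n)^{-1/2}$ [3]. It is natural to discard the hidden matrix, draw the eigenvalues directly from a disc, and let that disc grow. This leads to the following question.

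**Random StIEP.** *Let $n=2m+1$ and $0<r\le1$. Let $z_1,\dots,z_m$ be independent and uniformly distributed on $\{|z|\le r\}$. Find the probability $p_n(r)$ that $\{1,z_1,\bar z_1,\dots,z_m,\bar z_m\}$ is solvable.*

Thus $p_n(r)$ is the fraction of a polydisc occupied by solvable lists. Every solvable list satisfies the trace conditions
$$s_k:=\lambda_1^k+\dots+\lambda_n^k\ge0,\qquad k\ge1. \tag{1.1}$$
If $q_n(r)$ denotes the probability of (1.1), then $p_n(r)\le q_n(r)$. A partial converse to (1.1) is due to Boyle and Handelman [4].

THEOREM 1.1. *Suppose that a self-conjugate list satisfies $\lambda_1>|\lambda_i|$ for $i\ge2$ and $s_k>0$ for $k\ge1$. Then, after sufficiently many zeros are appended, it is the spectrum of a nonnegative matrix.*

Laffey [9] gave a constructive proof with a bound on the number of zeros. These results do not estimate $p_n(r)$, because our lists contain no zeros and their order is fixed.

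Conditions at fixed order are surveyed in [8]; see [16] for recent work on orders four and five. In [7], Guo showed that a list is solvable whenever $|\lambda_i|\le1/(2n)$ for $i\ge2$. In [11], Laffey and Šmigoc settled the case $\operatorname{Re}\lambda_i\le0$ for $i\ge2$, which has probability $2^{-m}$ in our model. In [12], Paparella and Taylor bounded the volume of the solvable real lists from above by means of the condition $s_1\ge0$. For fixed $r$, we know of no earlier lower bound on $p_n(r)$ that is better than exponentially small in $n$.

In this paper, we prove that
$$p_n(1)=\exp\big(-n^{1/3+o(1)}\big). \tag{1.2}$$
We also prove that, uniformly for $0<r\le1-n^{-1/30}$,
$$p_n(r)\sim q_n(r)\sim\prod_{k=1}^\infty\Phi\left(\frac1{r^k}\sqrt{\frac{k+1}{n-1}}\right), \tag{1.3}$$
where $\Phi$ is the standard normal distribution function. For fixed $r<1$, this product has order $(n^{-1}\log n)^{\kappa}$, where $\kappa=\log2/(2\log(1/r))$. Theorem 3.4 gives two-sided bounds for the remaining radii.

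Our construction is motivated by Laffey, Loewy, and Šmigoc [10]. They showed that, for a positive matrix $A$, the series $1-\det(I-tA)^{1/N}$ has positive coefficients for some $N$. Such roots have been used to build realizations from chains of companion blocks with a correcting last row; see also [6]. We take this matrix form from that work. The use of a dominant positive pole and a long delay comes from positive realization theory [1]. The new point is to fit all the blocks and the correction into order $n$, even when all $n$ prescribed eigenvalues are nonzero.

Section 2 contains the construction. Section 3 proves (1.2) and (1.3). Prescribed entries are treated in section 4, examples in section 5, and remaining questions in section 6.

## 2. A block companion method

In this section, $\{1,\lambda_2,\dots,\lambda_n\}$ is an arbitrary self-conjugate list with $n\ge3$. We first reduce its solvability to the signs of certain Taylor coefficients. We then give two estimates and use them to control these signs.

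### 2.1. Reformulation

Put $f(t):=\prod_{i=1}^n(1-\lambda_it)$. For a power series $F$, let $[t^k]F$ be its $k$th coefficient and $F^{[a]}$ its truncation at degree $a$. A *block of size $d$* is a polynomial
$$F(t)=1-\sum_{k=1}^d b_kt^k\qquad\text{with all } b_k\ge0\text{ and }F(1)>0.$$
We allow $b_d=0$, so the constant $1$ is a block of any size.

LEMMA 2.1. *Let $F_0,\dots,F_J$ be blocks whose sizes $d_0,\dots,d_J$ add up to $n$. For $0\le j\le J$ and $0\le a<d_j$, define*
$$\gamma_{j,a}:=-[t^k]\,\frac{f\,F_j^{[a]}}{F_0\cdots F_j},\qquad k=d_{j+1}+\dots+d_J+a+1. \tag{2.1}$$
*If all $\gamma_{j,a}\ge0$, then the StIEP has a solution. Its nonzero entries lie on the superdiagonal, in the last row, or in the last rows of its diagonal blocks of sizes $d_0,\dots,d_J$.*

*Proof.* Let $P(z)=z^nf(1/z)$, $Q_j(z)=z^{d_j}F_j(1/z)$, and $\Pi_j=Q_0\cdots Q_{j-1}$. The polynomials $\Pi_jz^b$ with $0\le j\le J$ and $0\le b<d_j$ are monic of degrees $0,\dots,n-1$. Call them $u_0,\dots,u_{n-1}$. There is a unique expansion
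$$P=\Pi_{J+1}-\sum_{j=0}^J\Pi_jR_j,\qquad \deg R_j<d_j. \tag{2.2}$$
Fix $j$ and $a$, and put $T(z)=z^aF_j^{[a]}(1/z)$. As $z\to\infty$,
$$\frac{P}{\Pi_{j+1}}=\text{polynomial}-\frac{R_j}{Q_j}+O(z^{-d_j-1}),\qquad \frac{T}{Q_j}=z^{a-d_j}+O(z^{-d_j-1}).$$
Both $T$ and $R_j$ have degree less than $d_j$. Hence the coefficient of $z^{-1}$ in $-PT/\Pi_{j+1}$ equals the coefficient of $z^{d_j-1-a}$ in $R_j$. Substituting $t=1/z$ shows that it also equals $\gamma_{j,a}$. Thus every $R_j$ has nonnegative coefficients.

Define $A$ by $zu_i\equiv\sum_lA_{il}u_l\pmod P$. This matrix represents multiplication by $z$ on $\mathbb R[z]/(P)$, so its characteristic polynomial is $P$. Within a block we have $zu_i=u_{i+1}$, and at the end of a block we have
$$z\cdot\Pi_jz^{d_j-1}=\Pi_{j+1}+\Pi_j\,(z^{d_j}-Q_j).$$
Together with (2.2), this shows that $A$ is nonnegative and has the stated pattern.

Since $P(1)=0$, the vector $\mathbf u=(u_i(1))$ satisfies $A\mathbf u=\mathbf u$. It is positive because every $F_j(1)>0$. Therefore $C=\operatorname{Diag}(\mathbf u)^{-1}A\operatorname{Diag}(\mathbf u)$ is a solution. ∎

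### 2.2. Basic properties

The next lemma will supply the blocks.

LEMMA 2.2. *Let $N>0$, and let $v_1,\dots,v_n$ satisfy*
$$v_k\ge0,\qquad \sum_{i=1}^{k-1}\frac{v_iv_{k-i}}{i}\le Nv_k\quad(1\le k\le n),\qquad \sum_{k=1}^n\frac{v_k}k\le N. \tag{2.3}$$
*Define $h_k$ by*
$$\exp\Big(-\frac1N\sum_{k=1}^n\frac{v_k}kx^k\Big)=1-\sum_{k\ge1}h_kx^k. \tag{2.4}$$
*Then $h_1,\dots,h_n\ge0$ and $h_1+\dots+h_n\le1$.*

*Proof.* Differentiating (2.4) gives $Nkh_k=v_k-\sum_{i<k}h_iv_{k-i}$ for $k\le n$. If $0\le h_i\le v_i/(Ni)$ for $i<k$, then (2.3) gives the same bounds for $i=k$. Both claims follow by induction and summation. ∎

The following estimate will be applied to (2.1).

LEMMA 2.3. *Let $1/2\le\alpha<1$, and let $U$ be analytic near the disc $|t|\le\alpha^{-2}$. For $k\ge1$,*
$$\left|[t^k]\Big(\frac{1-t}{1-\alpha t}\,U(t)\Big)+(1-\alpha)\alpha^{k-1}U(1/\alpha)\right|\le3\alpha^{2k}\max_{|t|=\alpha^{-2}}|U(t)|.$$
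*For $U=1$, the left-hand side is zero.*

*Proof.* The two terms on the left are the residues of $(1-t)U(t)/((1-\alpha t)t^{k+1})$ at $0$ and $1/\alpha$. We have
$$\frac{1-t}{1-\alpha t}=1-\frac{(1-\alpha)t}{1-\alpha t},$$
which has modulus at most $1+1/\alpha\le3$ on $|t|=\alpha^{-2}$. Integration over this circle proves the bound. The same identity proves the last claim. ∎

### 2.3. A block companion method

We now state the construction.

ALGORITHM 2.4 (a block companion method).

*Step* 0. Given $\beta\in[1/2,1)$ with $|\lambda_i|\le\beta$ for $i\ge2$, and an integer $N$ with
$$1\le N\le\frac{(1-\beta)n}{100\log n}, \tag{2.5}$$
set $\alpha=\beta^{1/3}$, $\epsilon=1-\alpha$, and $D=\lceil5\epsilon^{-1}\log n\rceil$.

*Step* 1. Compute
$$v_k:=1+\sum_{i=2}^n(\lambda_i/\beta)^k,\qquad 1\le k\le n, \tag{2.6}$$
and obtain $h_1,\dots,h_D$ from (2.4).

*Step* 2. Assign size $D$ to each of
$$F_0(t)=(1-\alpha t)\,\frac{1-(\beta t)^D}{1-\beta t},\qquad F_1(t)=\dots=F_N(t)=1-\sum_{k=1}^Dh_k(\beta t)^k.$$
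Assign size $n-(N+1)D$ to $F_{N+1}=1$.

*Step* 3. Return the matrix $C$ from the proof of Lemma 2.1.

We record two facts about these choices.

- Condition (2.5) forces $n>1000$. Since $\epsilon\ge(1-\beta)/3$ and $D\le6\epsilon^{-1}\log n$, it also gives
$$\epsilon n\ge33N\log n,\qquad \epsilon^{-1}\le\frac n{200},\qquad ND\le\frac{2n}{11},\qquad \alpha^D\le n^{-5}. \tag{2.7}$$
In particular, the last size in Step 2 is positive.
- The polynomial $F_0$ is a block, because $F_0(1)>0$ and
$$F_0(t)=1-(\alpha-\beta)\sum_{k=1}^{D-1}\beta^{k-1}t^k-\alpha\beta^{D-1}t^D. \tag{2.8}$$

THEOREM 2.5. *Let $\beta$ and $N$ be as in Step 0. If the numbers (2.6) satisfy (2.3), then Algorithm 2.4 returns a solution of the StIEP.*

*Proof.* By Lemma 2.2, $F_1$ is a block with no zero in $|t|<1/\beta$. It remains to show that the numbers (2.1) are nonnegative. Let
$$F(t):=(1-\beta t)\prod_{i\ge2}(1-\lambda_it).$$
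Then
$$\frac{f}{F_0F_1^N}=\frac{1-t}{1-\alpha t}\,G(t),\qquad G:=\frac{F}{F_1^N\,(1-(\beta t)^D)}. \tag{2.9}$$

The polynomials $F$ and $F_1^N$ have degree at most $n$ and no zeros in $|t|<1/\beta$. By (2.4) and (2.6), they agree modulo $t^{D+1}$. Thus the $k$th coefficient of $\log(F/F_1^N)$ vanishes for $k\le D$, and its modulus is at most $2n\beta^k/k$ for $k>D$. For $|t|\le\alpha^{-2}$ we have $|\beta t|\le\alpha$, and so
$$|\log(F/F_1^N)|\le\frac{2n\alpha^D}{D\epsilon}\le\frac{2n^{-4}}{5\log n},\qquad |\beta t|^D\le n^{-5}.$$
It follows that
$$|G(t)-1|\le n^{-4}\qquad\text{for }|t|\le\alpha^{-2}. \tag{2.10}$$

First let $j=N+1$. Then $-\gamma_{j,a}$ is the $k$th coefficient of (2.9), with $k=a+1$. We apply Lemma 2.3 to $U=1$ and to $U=G-1$. By (2.7) and (2.10),
$$\gamma_{j,a}\ge\epsilon\alpha^{k-1}(1-n^{-4})-3n^{-4}\alpha^{2k}>0.$$

Now let $j\le N$. Then $k>n-(N+1)D$ in (2.1), and
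$$\gamma_{j,a}=-[t^k]\Big(\frac{1-t}{1-\alpha t}\,GW\Big),\qquad W:=F_j^{[a]}F_{j+1}\cdots F_N.$$
By Lemma 2.2, every truncation of $F_1$ is at least $\epsilon$ at $t=1/\alpha$ and has modulus at most $2$ on $|t|=\alpha^{-2}$. By (2.8), for $a<D$ we have $F_0^{[a]}(1/\alpha)=\alpha^{2a}$, while $|F_0^{[a]}|\le2+1/\alpha\le4$ on that circle. Hence
$$W(1/\alpha)\ge\epsilon^N\alpha^{2D},\qquad \max_{|t|=\alpha^{-2}}|W|\le4\cdot2^N.$$
Lemma 2.3 and (2.10) now give
$$\gamma_{j,a}\ge\tfrac12\epsilon^{N+1}\alpha^{k+2D}-24\cdot2^N\alpha^{2k}.$$
By (2.7), $k-2D>n-4ND\ge3n/11$. Therefore
$$\alpha^{-(k-2D)}\ge e^{3\epsilon n/11}\ge n^{9N}>n^{N+1}\ge48\cdot2^N\epsilon^{-N-1}.$$
Thus $\gamma_{j,a}>0$, and Lemma 2.1 applies. ∎

We will use the theorem in the following form.

COROLLARY 2.6. *Let $1/2\le\beta<1$ and $|\lambda_i|\le\beta$ for $i\ge2$. Let $0<\mu\le1\le\nu$, $L\ge1$, and $0\le\theta\le1$. Suppose that the numbers (2.6) satisfy*
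$$\mu(1+L\theta^k)\le v_k\le\nu(1+L\theta^k),\qquad1\le k\le n, \tag{2.11}$$
*and that*
$$(1-\beta)n\ge10^3\mu^{-1}\nu^2L\log^2n. \tag{2.12}$$
*Then Algorithm 2.4 with $N=\lceil6\mu^{-1}\nu^2L\log n\rceil$ returns a solution.*

*Proof.* We have $(1+L\theta^i)(1+L\theta^{k-i})\le3L(1+L\theta^k)$. Hence $v_iv_{k-i}\le3\mu^{-1}\nu^2Lv_k$. Moreover, $v_k\le2\nu L$ and $\sum_{i\le n}1/i\le2\log n$. This proves (2.3), and (2.12) implies (2.5). ∎

## 3. Probability of solvability

We return to the random StIEP. Throughout this section, $n=2m+1$ is larger than an absolute constant, and $c_1,c_2,\dots$ are positive absolute constants. If $w$ is uniform on the unit disc, then the variables $\operatorname{Re}w^k$, $k\ge1$, are centered and uncorrelated, with
$$\mathbb E(\operatorname{Re}w^k)^2=\frac1{2(k+1)}. \tag{3.1}$$

### 3.1. Radii up to one

For $1/2\le r\le1$, define
$$\Delta:=\min\{(1-r)^{-1},\,n^{1/3}\},$$
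with $\Delta=n^{1/3}$ when $r=1$. The upper bound uses two known inequalities.

- *The matrix Chernoff bound* [15, Theorem 1.1]. Consider a sum of independent positive semidefinite $K$-by-$K$ matrices of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of its expectation. Its spectrum lies in $[\mu_-/2,2\mu_+]$ except with probability at most $2Ke^{-\mu_-/(8B)}$.
- *Talagrand's inequality* [14]. If $\varphi$ is convex and $1$-Lipschitz on $\mathbb R^m$, and $\xi$ has independent uniform $\pm1$ entries, then $\mathbb P(|\varphi(\xi)-\mathbb E\varphi(\xi)|\ge x)\le c_1e^{-c_2x^2}$.

PROPOSITION 3.1. *For $1/2\le r\le1$, we have $q_n(r)\le c_3e^{-c_4\Delta}$.*

*Proof.* Let $K=\lfloor\Delta\rfloor$ and $w_j=z_j/r$. Let $y_j\in\mathbb R^K$ have the entries $\operatorname{Re}w_j^k$ for $k=2K+1,2K+3,\dots,4K-1$. Since $r^{-\Delta}\le4$, condition (1.1) forces every entry of $\sum_jy_j$ to be at least $-128$.

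Put $\Sigma=\sum_jy_jy_j^T$. We have $\|y_j\|^2\le K$, and by (3.1) the spectrum of $\mathbb E\Sigma$ lies in $[m/(8K),m/(4K)]$. Hence
$$\frac m{16K}I\preceq\Sigma\preceq\frac m{2K}I \tag{3.2}$$
except with probability at most $2Ke^{-m/(64K^2)}\le2Ke^{-K/192}$.

All the exponents are odd, so $\sum_jy_j$ has the same law as $X=\sum_j\xi_jy_j$, where the $\xi_j$ are independent signs. Fix vectors $y_j$ satisfying (3.2). Let $\varphi(\xi)$ be the distance from $X$ to the nonnegative orthant. This function is convex, with Lipschitz constant at most $\sqrt{m/(2K)}$. By symmetry and Khintchine's inequality,
$$\mathbb E\varphi\ge\frac1{\sqrt K}\sum_k\frac12\,\mathbb E|X_k|\ge\frac1{4\sqrt K}\sum_k\sqrt{\Sigma_{kk}}\ge\frac{\sqrt m}{16}.$$
If all $X_k\ge-128$, then $\varphi\le128\sqrt K\le\sqrt m/32$. By Talagrand's inequality, this has probability at most $c_1e^{-c_2K/512}$. ∎

For the lower bound we must make many power sums small at once. For a tuple $w$, write $Z_k(w)=\sum_jw_j^k$. We iterate a pigeonhole argument of the kind used in Beck's partial coloring method [2].

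LEMMA 3.2. *Let $w$ consist of at most $n$ independent points with a common rotation-invariant law on the closed unit disc. If $L=2^J$, then*
$$\mathbb P\big(|Z_k(w)|\le2L\ \text{ for }1\le k<L\big)\ge(4n)^{-JL}.$$

*Proof.* Set aside fewer than $L$ points, so that $bL$ points remain for an integer $b$. The points set aside contribute at most $L$ to each $|Z_k|$.

For $0\le j\le J$, let $\mathcal A_j$ be the set of tuples of length $b2^j$ such that $|Z_k|\le2^j$ for all positive multiples $k<L$ of $L/2^j$. It suffices to prove
$$\mathbb P(\mathcal A_j)\ge(4n)^{-j2^j}. \tag{3.3}$$
For $j=0$ there is no condition.

Suppose that (3.3) holds for some $j<J$. Partition $[-n,n]^2\subset\mathbb C$ into $(4n)^2$ squares of side $1/2$. Classify the tuples in $\mathcal A_j$ by the squares containing $Z_k$, where $k$ runs over the $2^j$ odd multiples of $L/2^{j+1}$ below $L$. There are at most $(4n)^{2^{j+1}}$ classes. By the Cauchy–Schwarz inequality, two independent tuples $w',w''$ lie in the same class of $\mathcal A_j$ with probability at least
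$$\mathbb P(\mathcal A_j)^2(4n)^{-2^{j+1}}\ge(4n)^{-(j+1)2^{j+1}}.$$

Let $\zeta=\exp(\pi\sqrt{-1}\,2^{j+1}/L)$. For $k=lL/2^{j+1}<L$, we have
$$Z_k(w',\zeta w'')=Z_k(w')+(-1)^lZ_k(w'').$$
When the tuples share a class, this has modulus at most $2^{j+1}$ for even $l$ and at most $1$ for odd $l$. Hence $(w',\zeta w'')\in\mathcal A_{j+1}$. This tuple has the same law as $(w',w'')$, which proves (3.3) for $j+1$. ∎

Once $L$ slightly exceeds $n^{1/3}$, the higher power sums cost only a constant factor.

LEMMA 3.3. *Let $w$ consist of at most $n$ independent uniform points of the unit disc. If $L=2^J$ and $L^3\ge n\log^2n$, then*
$$\mathbb P\big(|Z_k(w)|\le8L\ \text{ for }1\le k\le n\big)\ge\tfrac14(4n)^{-JL}.$$

*Proof.* Call a point outer if its modulus exceeds $1-L^{-1}\log n$, and inner otherwise. By Markov's inequality, with probability at least $1/2$ there are at most $4nL^{-1}\log n$ outer points. Condition on such a set of outer indices. The points remain independent and rotation invariant.

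By Hoeffding's inequality, the real part of an outer power sum exceeds $4L$ in modulus with probability at most
$$2\exp\big(-2L^3/(n\log n)\big)\le2n^{-2}.$$
The same holds for the imaginary part. Thus, with probability at least $1/2$, all outer power sums with $k\le n$ have modulus at most $6L$.

For $k\ge L$, the inner power sum has modulus at most $n(1-L^{-1}\log n)^L\le1$. For $k<L$, apply Lemma 3.2 to the inner points. ∎

We can now prove the first main result. Taking $r=1$ gives (1.2).

THEOREM 3.4. *For all sufficiently large odd $n$ and all $1/2\le r\le1$,*
$$\exp(-c_5\Delta\log^3n)\le p_n(r)\le q_n(r)\le c_3\exp(-c_4\Delta).$$

*Proof.* Only the first inequality remains. Choose a power of two $L$ with $4\Delta\log n\le L<8\Delta\log n$, and set
$$\beta=1-\frac{10^7L\log^2n}{n},\qquad\rho=\min\{r,\beta\},\qquad\theta=\frac\rho\beta.$$
Then $1-\beta=O(n^{-2/3}\log^3n)$, and (2.12) holds with $\mu=1/2$ and $\nu=56$. Put $k_*=n$ if $\Delta=n^{1/3}$, and $k_*=L-1$ otherwise. We impose three conditions.

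(i) All $|z_j|\le\rho$. This has probability $(\rho/r)^{2m}\ge\beta^n$. Given (i), the points $w_j=z_j/\rho$ are independent and uniform on the unit disc.

(ii) $|w_j-1|\le1/(10n)$ for $j\le20L$. The permitted region contains a disc of radius $1/(20n)$. Hence this has conditional probability at least $(20n)^{-40L}$.

(iii) $\big|\sum_{j>20L}w_j^k\big|\le8L$ for $1\le k\le k_*$. By Lemma 3.2 or Lemma 3.3, this has conditional probability at least $\frac14(4n)^{-L\log_2L}$.

Given (i), the events (ii) and (iii) are independent. All three therefore hold with probability at least $\exp(-O(L\log^2n))$, which is the required bound. We show that they imply (2.11).

For $k\le k_*$ and $j\le20L$, we have $|w_j^k-1|\le k|w_j-1|\le1/10$. Hence
$$10L\le\operatorname{Re}\sum_{j=1}^mw_j^k\le28L.$$
Since $v_k=1+2\theta^k\operatorname{Re}\sum_jw_j^k$, this gives (2.11) for $k\le k_*$.

If $k_*<n$, then $1-r=1/\Delta>n^{-1/3}$, and so $1-\beta\le1/(2\Delta)$. Thus $\theta=r/\beta\le1-1/(2\Delta)$ and $\theta^L\le n^{-2}$. For $k\ge L$, both $v_k$ and $1+L\theta^k$ are within $1/n$ of $1$, so (2.11) holds again. Corollary 2.6 completes the proof. ∎

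### 3.2. Exact asymptotics

Put $w_j=z_j/r$, and define
$$K=\lceil n^{1/25}\rceil,\quad\eta=n^{-1/20},\quad X_k=\sqrt{\frac{2(k+1)}m}\sum_{j=1}^m\operatorname{Re}w_j^k,\quad x_k=\frac1{r^k}\sqrt{\frac{k+1}{n-1}}.$$
Then $s_k=1+X_k/x_k$. The events of interest may be rare, so we need a normal approximation with small *relative* error. We use Lindeberg's replacement method.

LEMMA 3.5. *Uniformly for $u_1,\dots,u_K\ge-1$,*
$$\mathbb P(X_k\ge-u_k\ \text{ for }1\le k\le K)=(1+o(1))\prod_{k=1}^K\Phi(u_k).$$

*Proof.* Write $X=(X_1,\dots,X_K)=\sum_jY_j$. The $Y_j$ are independent and centered, with covariance $I/m$ and $\|Y_j\|_1\le K\sqrt{2(K+1)/m}$. Let $\Gamma_j$ be independent centered Gaussian vectors with the same covariance. For $\omega=n^{1/10}$ and any $u\in\mathbb R^K$, put
$$\Psi_u(\mathbf x)=\prod_{k=1}^K\big(1+e^{-\omega(\mathbf x_k+u_k)}\big)^{-1}.$$

The first three derivatives of $s\mapsto\log(1+e^{-s})$ are bounded by $1$. Hence, for $l\le3$, the $l$th derivative of $\log\Psi_u$ along a vector $y$ is bounded by $\tau^l$, where $\tau=\omega\|y\|_1$. It follows that
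$$e^{-\tau}\le\Psi_u(\mathbf x+y)/\Psi_u(\mathbf x)\le e^{\tau}.$$
It also follows that the second-order Taylor polynomial at $\mathbf x$ approximates $\Psi_u(\mathbf x+y)$ with error at most $\tau^3e^\tau\Psi_u(\mathbf x)$.

For $y=Y_j$ and for $y=\Gamma_j$, we have $\mathbb Ee^{-\tau}\ge1/2$ and
$$\mathbb E\,\tau^3e^\tau=O(\omega^3K^{9/2}n^{-3/2})=O(n^{-51/50}).$$
The first two moments of $Y_j$ and $\Gamma_j$ agree. Therefore, uniformly in $\mathbf x$ and $u$,
$$\mathbb E\Psi_u(\mathbf x+Y_j)=\big(1+O(n^{-51/50})\big)\,\mathbb E\Psi_u(\mathbf x+\Gamma_j).$$
Replacing the summands one at a time gives $\mathbb E\Psi_u(X)=(1+o(1))\,\mathbb E\Psi_u(\sum_j\Gamma_j)$.

With inequalities and scalar shifts understood entrywise,
$$\mathbf 1\{\mathbf x\ge-u+\eta\}-Ke^{-\omega\eta}\le\Psi_u(\mathbf x)\le\mathbf 1\{\mathbf x\ge-u-\eta\}+e^{-\omega\eta}.$$
Applying this with $u\pm\eta$ places the desired probability between the two quantities
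$$(1+o(1))\prod_{k=1}^K\Phi(u_k\pm2\eta)+O(Ke^{-\omega\eta}).$$
The function $\log\Phi$ is Lipschitz on $[-2,\infty)$, and $K\eta\to0$. Thus the shifts change the product by a factor $1+o(1)$. The additive error is negligible because $\prod_k\Phi(u_k)\ge e^{-2K}$ and $\omega\eta/K\to\infty$. ∎

The second main result is the following.

THEOREM 3.6. *As $n\to\infty$ through odd integers, uniformly for $0<r\le1-n^{-1/30}$,*
$$p_n(r)\sim q_n(r)\sim\prod_{k=1}^\infty\Phi(x_k).$$
*In particular, in this range the conditional probability of solvability, given (1.1), tends to one.*

*Proof.* We have
$$\sum_{k>K}(1-\Phi(x_k))\le\sum_{k>K}x_k^{-2}\le\frac{nr^{2K}}{1-r}\to0.$$
We may therefore replace the infinite product by $\pi_n:=\prod_{k\le K}\Phi(x_k)$, which is at least $2^{-K}$. Lemma 3.5 gives $p_n(r)\le q_n(r)\le(1+o(1))\pi_n$.

For the lower bound, put $u_k=(1-2\eta)x_k-\eta$ and consider the event
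$$-u_k\le X_k\le K\qquad\text{for }1\le k\le K. \tag{3.4}$$
Since $(1+|x|)\Phi'(x)$ is bounded, $\Phi(u_k)=(1+O(\eta))\Phi(x_k)$ uniformly in $k$. Bernstein's inequality gives $\mathbb P(X_k>K)\le e^{-K^2/3}$, and $Ke^{-K^2/3}=o(\pi_n)$. By Lemma 3.5, the event (3.4) has probability $(1+o(1))\pi_n$. We show that it implies solvability.

Take $\beta=1-n^{-1/10}$, $\theta=r/\beta$, and $L=\sqrt n$. Then
$$v_k=1+\sigma_kX_k,\qquad \sigma_k:=\frac1{\beta^kx_k}=\theta^k\sqrt{\frac{n-1}{k+1}}.$$
For $k\le K$, we have $\beta^k\ge1-\eta$ and $L\theta^k/K\le\sigma_k\le L\theta^k$. On (3.4), it follows that
$$1+K\sigma_k\ge v_k\ge1+\eta\sigma_k-\frac{1-2\eta}{1-\eta}\ge\eta(1+\sigma_k).$$
This gives (2.11) for $k\le K$, with $\mu=\eta/K$ and $\nu=K$.

Next, $\theta\le1-\frac12n^{-1/30}$, so $n\theta^K\to0$. For $k>K$, both $v_k$ and $1+L\theta^k$ are therefore $1+o(1)$ uniformly, and (2.11) holds again.

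Finally, the left-hand side of (2.12) is $n^{0.9}$, while its right-hand side is $O(n^{0.67}\log^2n)$. Corollary 2.6 applies. ∎

## 4. Random StIEP with prescribed entries

Zhao, Jin, and Bai [17] also considered prescribed entries, with the nearest-neighbor random walk as their model example. For an index set $\mathcal L$, let $p_n(r,\mathcal L)$ be the probability that the random list has a stochastic realization vanishing on $\mathcal L$.

A nonnegative tridiagonal matrix has real spectrum, so this probability is zero for the nearest-neighbor pattern. Allowing long jumps in one direction restores both main results.

THEOREM 4.1. *Theorems 3.4 and 3.6 hold, in their stated ranges, with $p_n(r)$ replaced by $p_n(r,\mathcal L)$ for every $\mathcal L\subset\{(i,j):j>i+1\}$. Each also holds for a set $\mathcal L$, depending only on $n$ and $r$, that leaves fewer than $5n/2$ entries free.*

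*Proof.* The upper bounds follow from $p_n(r,\mathcal L)\le p_n(r)$. Both lower bounds were obtained from Algorithm 2.4, with $\beta$ and $N$ depending only on $n$ and $r$. By Lemma 2.1, the resulting matrix vanishes above the superdiagonal. By (2.7), it is supported on a fixed set of at most $(n-1)+n+(N+1)D<5n/2$ positions. ∎

## 5. Examples

We evaluate Theorem 3.6 for three choices of the radius.

*Example* 5.1. Let $r=a/\sqrt n$ with $a>0$ fixed. Then $x_1\to\sqrt2/a$, and the product of the remaining factors tends to one. Hence $p_n(r)\to\Phi(\sqrt2/a)$. At the radius $(3n)^{-1/2}$ from the introduction, the limit is $\Phi(\sqrt6)\approx0.993$.

*Example* 5.2. Let $r=n^{-a}$, where $a>0$ is fixed and $1/(2a)$ is not an integer. Then $x_k\to0$ for $k<1/(2a)$, and the product of the remaining factors tends to one. Hence
$$p_n(n^{-a})\to2^{-\lfloor1/(2a)\rfloor}.$$
The limiting probability is halved as the radius passes each of the scales $n^{-1/2},n^{-1/4},n^{-1/6},\dots$.

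*Example* 5.3. Fix $0<r<1$, and let $k_0$ be the first index with $x_{k_0}\ge1$. The ratios $x_{k+1}/x_k$ lie in $[1/r,2/r]$. Therefore $\prod_{k<k_0}2\Phi(x_k)$ and $\prod_{k\ge k_0}\Phi(x_k)$ lie between positive constants depending only on $r$. Moreover, $r^{2k_0}\asymp k_0/n\asymp n^{-1}\log n$. Thus
$$p_n(r)\asymp2^{-k_0}\asymp\Big(\frac{\log n}n\Big)^{\kappa},\qquad\kappa=\frac{\log2}{2\log(1/r)}.$$
For instance, $p_n(1/2)\asymp\sqrt{(\log n)/n}$.

## 6. Concluding remarks

For lists consisting of $1$ and independent uniform conjugate pairs, we have found the stretched exponent $1/3$ in the unit disc and an asymptotically exact formula for radii up to $1-n^{-1/30}$. The solutions are explicit and sparse. The constants have not been optimized, and the proofs require very large $n$.

Two questions remain. The first is whether the factor $\log^3n$ in Theorem 3.4 can be removed at $r=1$. The second concerns the model of [17], which uses normal $2$-by-$2$ Schur blocks and therefore does not contain every stochastic matrix, as Steidl and Winkler [13] observed. Our results apply to their enlarged model, and our upper bounds apply to the original one. We have not proved the lower bounds for the original model.
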